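\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\Cpp}{C_b^{++}}
\newcommand{\ov}{\overline}
\DeclareMathOperator*{\limmed}{lim\,med}

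\title{A Short Proof of Duality for\\ Robust Utility Maximisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the duality theorems of Bartl, Kupper~\&~Neufeld~\cite{BKN} for robust utility maximisation on the positive half-line. As in their work, the priors and the pricing measures form convex compact sets, the continuous claims satisfy a bipolar relation, and the value is finite. One argument, based on separation in $\R^n$, covers utilities bounded and unbounded from below. Medial limits are needed only for the relaxed problem, and uniform integrability only for the existence of its optimiser. The abstract statement requires one correction: pricing measures must enter the dual problem through their absolutely continuous parts, as a three-point example shows. Under convex, compact and uniformly elliptic drift and volatility uncertainty, we prove the results in their original form, without robust superhedging theory, and we compute the dual value function.
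\end{abstract}

\section{Introduction}

Our aim is to simplify the duality theory for the problem
\begin{equation}\label{eq:u}
u(x):=\sup_{g\in\cC(x)}\inf_{\P\in\cP}\E_\P[U(g)],\qquad x>0.
\end{equation}
The function $U\colon(0,\infty)\to\R$ is concave and nondecreasing, $\cC(x)=x\cC$ consists of the claims affordable with capital $x$, and $\cP$ is a set of priors on a Polish space, which need not be dominated. For a single prior, the theory is due to Kramkov~\&~Schachermayer~\cite{KS}. Denis~\&~Kervarec~\cite{DK} treated bounded utilities in nondominated models. Bartl, Kupper~\&~Neufeld~\cite{BKN} allow general utilities, assuming that $\cP$ and a set $\cD$ of pricing measures are convex and compact, and that $\cD$ determines the bounded continuous claims in $\cC$. Criens~\&~Niemann~\cite{CN} apply their theorems to path-dependent models.

It helps to recall how the proof in \cite{BKN} is built. If $U(0)>-\infty$, Sion's minimax theorem is applied to the Lagrangian
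\begin{equation}\label{eq:L}
\E_\P[U(g)]-y\,\E_\Q[g],
\end{equation}
where $g\geq0$ is bounded and continuous, and the biconjugate theorem then leads to \cite[Theorem~2.10]{BKN}. The case $U(0)=-\infty$ is a second result, \cite[Theorem~2.16]{BKN}. It is obtained by applying the first to $U(\cdot+1/n)$ and passing to the limit in the conjugate functions, the primal values and the dual values. This takes medial limits, a growth condition and two integrability conditions.

We keep the Lagrangian, but use only continuous claims that are bounded \emph{and bounded away from zero}. For these, $U(g)$ is bounded and continuous whatever $U(0)$ is, so there is only one case and $U$ is never approximated. Let $u_c$ be the value of \eqref{eq:u} over such claims, and let $v$ be the dual value. A finite subcover and a hyperplane in $\R^n$ give
\begin{equation}\label{eq:key}
v(y)\leq\sup_{x>0}\big[u_c(x)-xy\big],\qquad y\geq0.
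\end{equation}
If the value is finite and $y$ is the slope of a supporting line of $u_c$ at $x$, then \eqref{eq:key} and weak duality read
\[
v(y)+xy\leq u_c(x)\leq u(x)\leq v(y)+xy .
\]
All the duality assertions follow from this chain; see Theorem~\ref{thm:main}.

We have to change one point of the statement. In \cite{BKN}, a pair $(\P,\Q)$ has dual cost $+\infty$ unless $\Q\ll\P$. \emph{With this convention, the conjugacy in the two abstract theorems is false in general}; see Example~\ref{ex:counter}. We admit all pairs and use the density of the absolutely continuous part of $\Q$. The assertions that do not involve the dual function are proved unchanged, and our dual function equals the original one whenever the original conjugacy is true.

The same method shortens the treatment of drift and volatility uncertainty, described by a convex, compact and uniformly elliptic set of characteristics. In \cite{BKN}, the bipolar relation is verified there by dynamic programming, the robust optional decomposition theorem of Nutz~\cite{Nutz}, and a characterisation of martingale measures by continuous claims. We need none of these. We prove \eqref{eq:key} directly from It\^o's formula and the known convexity and compactness of the set of priors with fixed initial value. This gives \cite[Theorems~3.4 and~3.5]{BKN} with their original dual function; see Theorem~\ref{thm:app}.

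Several ingredients come from earlier work. Lemma~\ref{le:pair} is an elementary case of the duality for integral functionals of Rockafellar~\cite{Rock}. Lemma~\ref{le:all} is the classical argument behind the convex minimax theorem; see \cite{Fan,FGH}. We prove both. The construction of the optimiser as a medial limit, and the H\"older estimate for Corollary~\ref{co:app}, are taken from \cite{BKN}; see also \cite{BCK}. The closest recent result is that of Ram, Larsson, Ruf~\&~Ramdas~\cite{RLRR}, who obtain the duality for $U=\log$ and two convex compact sets in the language of e-variables. Their minimax argument for bounded claims also works with claims bounded away from zero, and their relative entropy likewise ignores the singular part. Owari~\cite{Owari} treats utilities on the whole real line through robust integral functionals. Exchanging the infimum over priors with a supremum over continuous strategies goes back to \cite{DK}. Finally, worst-case models with the smallest market price of risk are familiar. See Schied~\cite{Schied} for drift uncertainty, \cite{LR,NN} for constant worst-case parameters when the volatility is uncertain too, and \cite{RSO} for a related comparison argument.

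Sections~\ref{sec:abstract} and~\ref{sec:app} contain the statements for the abstract setting and for drift and volatility uncertainty. They are proved in Sections~\ref{sec:proof} and~\ref{sec:proof-app}, respectively. The appendix compares the two dual functions.

\section{Main result in the abstract setting}\label{sec:abstract}

Let $\Omega$ be a Polish space and $\fP(\Omega)$ its set of Borel probability measures, with the topology of weak convergence. We write $C_b$ for the bounded continuous functions and
\[
\Cpp:=\{g\in C_b\colon \inf g>0\}.
\]
We are given nonempty sets $\cP,\cD\subseteq\fP(\Omega)$ and a set $\cC$ of universally measurable functions $g\colon\Omega\to[0,\infty]$ such that
\begin{equation}\label{eq:polar}
\E_\Q[g]\leq1\qquad\text{for all }g\in\cC,\ \Q\in\cD.
\end{equation}
A \emph{utility function} is a concave nondecreasing function $U\colon(0,\infty)\to\R$. We extend it to $0$ and $\infty$ by its limits and set
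\[
V(y):=\sup_{x>0}\big[U(x)-xy\big],\qquad y\geq0.
\]
An expectation is $-\infty$ if the negative part is not integrable. With $\cC(x):=x\cC$, we define $u$ by \eqref{eq:u}, and
\[
u_c(x):=\sup_{g\in\cC(x)\cap\Cpp}\inf_{\P\in\cP}\E_\P[U(g)],\qquad x>0.
\]
Let $\Q^a$ denote the absolutely continuous part of $\Q$ with respect to $\P$. The dual problem is
\begin{equation}\label{eq:v}
v(y):=\inf_{\P\in\cP,\,\Q\in\cD}J_y(\P,\Q),
\qquad
J_y(\P,\Q):=\E_\P\big[V\big(y\tfrac{d\Q^a}{d\P}\big)\big],\qquad y\geq0.
\end{equation}
Since $V(z)\geq U(1)-z$, we have $J_y\geq U(1)-y$. The dual function of \cite{BKN} is the same infimum restricted to pairs with $\Q\ll\P$. We denote it by $v^{ac}$.

The duality needs two assumptions.

\begin{assumption}\label{ass:bipolar}
The sets $\cP$ and $\cD$ are convex and compact, and $\cC$ contains every $g\in\Cpp$ with $\sup_{\Q\in\cD}\E_\Q[g]\leq1$.
\end{assumption}

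\begin{assumption}\label{ass:finite}
We have $u(x_0)<\infty$ for some $x_0>0$.
\end{assumption}

Two more are used for the relaxed problem and its optimiser.

\begin{assumption}\label{ass:medial}
A \emph{medial limit} is given. This is a linear functional $\limmed$ on $\ell^\infty$, lying between $\liminf$ and $\limsup$, with the following property. If $X_n$, $n\in\N$, are uniformly bounded and universally measurable, then $\limmed_nX_n$ is universally measurable and $\E_\P[\limmed_nX_n]=\limmed_n\E_\P[X_n]$ for all $\P\in\fP(\Omega)$.
\end{assumption}

Medial limits exist, for instance, under the continuum hypothesis \cite{Meyer}. For $[0,\infty]$-valued sequences one puts $\limmed_ng_n:=\sup_{k\in\N}\limmed_n(g_n\wedge k)$. Let $\ov\cC(x)$ be the set of medial limits of sequences in $\cC(x)$, and let $\ov u(x)$ be the value of \eqref{eq:u} over $\ov\cC(x)$. Constant sequences show that $\cC(x)\subseteq\ov\cC(x)$.

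\begin{assumption}\label{ass:UI}
For all $x>0$, $\P\in\cP$ and $(g_n)\subseteq\cC(x)$, the sequence $(U(g_n)^+)$ is uniformly integrable under $\P$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $U$ be a utility function, with $U(0)=-\infty$ allowed, and let Assumptions~\ref{ass:bipolar} and~\ref{ass:finite} hold. Then, with $v$ as in \eqref{eq:v},
\begin{enumerate}[(i)]
\item $u$ is real valued, nondecreasing and concave;
\item $v$ is proper, nonincreasing and convex;
\item for all $x>0$ and all $y\geq0$, respectively,
\[
u(x)=\min_{y\geq0}\big[v(y)+xy\big],\qquad v(y)=\sup_{x>0}\big[u(x)-xy\big];
\]
\item $u=u_c$, so that the supremum in \eqref{eq:u} may also be taken over $\cC(x)\cap C_b$.
\end{enumerate}
If Assumption~\ref{ass:medial} holds as well, then
\begin{enumerate}[(i)]\setcounter{enumi}{4}
\item $\ov u=u$.
\end{enumerate}
If Assumptions~\ref{ass:medial} and~\ref{ass:UI} both hold as well, then
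\begin{enumerate}[(i)]\setcounter{enumi}{5}
\item for every $x>0$, some $\widehat g\in\ov\cC(x)$ satisfies $\inf_{\P\in\cP}\E_\P[U(\widehat g)]=\ov u(x)$.
\end{enumerate}
\end{theorem}

By (iii), $v(0)=v(0+)$. Nothing changes in (iii) if one admits $x=0$ in the supremum, with $u(0):=u(0+)$.

\begin{remark}\label{rem:compare}
Theorem~\ref{thm:main} contains Theorems~2.10 and~2.16 of \cite{BKN}, with $v$ in place of $v^{ac}$. Indeed, their set $\cD$ satisfies \eqref{eq:polar} by definition and is nonempty by their Assumption~2.1. Their conditions (1) and (3) imply our Assumption~\ref{ass:bipolar}. Either of their Assumptions~2.4 and~2.7 implies our Assumption~\ref{ass:finite}. Their Assumption~2.8, which concerns $U(g_n+1/n)^+$, implies our Assumption~\ref{ass:UI}. Theorem~2.16 also states that $v(y)<\infty$ for all $y>0$. This is immediate from their Assumption~2.14, which demands it with $V$ replaced by the larger conjugate of $U(\cdot+1)$. We make no other use of that assumption, and no use of their condition (2) or of their growth condition on $U$.

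If the original conjugacy holds in a given model, then $v^{ac}$ and $v$ are both conjugate to $u$, and hence equal on $(0,\infty)$. So no valid case of the original statements is lost. Proposition~\ref{prop:equal} gives a sufficient condition for $v^{ac}=v$.
\end{remark}

\section{Main results for uncertain drift and volatility}\label{sec:app}

We turn to the model of \cite[Section~3]{BKN}. Let $\Omega=C([0,T],\R^d)$, with canonical process $S$ and raw filtration $\F$.

\begin{assumption}\label{ass:Theta}
$\Theta$ is a nonempty convex compact set of pairs $(b,c)$, where $b\in\R^d$ and $c$ is a symmetric $d\times d$ matrix. The eigenvalues of these matrices are bounded below by a positive constant.
\end{assumption}

Let $\cP$ consist of the laws under which
\begin{equation}\label{eq:S}
S=S_0+\int_0^\cdot b_t\,dt+M,\qquad\langle M\rangle=\int_0^\cdot c_t\,dt,
\end{equation}
for a continuous local martingale $M$ and a predictable $\Theta$-valued process $(b,c)$. Fix a filtration $\mathbb G$ which, for each $\P\in\cP$, lies between $\F$ and its usual $\P$-augmentation; the filtration in \cite{BKN} is of this kind. Let $\cH$ be the set of $\mathbb G$-predictable $H$ such that, under each $\P\in\cP$, the integral $H\cdot S$ exists and is bounded below by a constant. We take
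\begin{equation}\label{eq:CD}
\begin{split}
\cC&:=\big\{g\colon \text{for some }H\in\cH,\ g\leq1+(H\cdot S)_T\ \ \P\text{-a.s.\ for all }\P\in\cP\big\},\\
\cD&:=\big\{\Q\colon \Q\approx\P\text{ for some }\P\in\cP,\text{ and }\E_\Q[g]\leq1\text{ for all }g\in\cC\big\},
\end{split}
\end{equation}
where $g$ ranges over the universally measurable $[0,\infty]$-valued functions and $\Q$ over $\fP(\Omega)$. The smallest market price of risk is
\[
\lambda:=\min_{(b,c)\in\Theta}\sqrt{b^\top c^{-1}b}.
\]
With $N$ a centred normal variable of variance $T$, we put
\[
v^*(y):=\E\big[V\big(y\,e^{-\lambda N-\lambda^2T/2}\big)\big],\qquad y\geq0.
\]

\begin{theorem}\label{thm:app}
Let $U$ be a utility function, let Assumption~\ref{ass:Theta} hold, and let $\cP,\cC,\cD$ be given by \eqref{eq:S} and \eqref{eq:CD}. Then
\begin{enumerate}[(I)]
\item $v=v^{ac}=v^*$.
\end{enumerate}
If Assumption~\ref{ass:finite} holds as well, then
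\begin{enumerate}[(I)]\setcounter{enumi}{1}
\item Items (i)--(iv) of Theorem~\ref{thm:main} are true. So is Item (v) under Assumption~\ref{ass:medial}, and Item (vi) under Assumptions~\ref{ass:medial} and~\ref{ass:UI}.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{co:app}
In this model, let Assumption~\ref{ass:Theta} hold, and let the utility function satisfy $U(x)\leq C(1+x^p)$ for some $C>0$ and $p\in(0,1)$. Then Assumptions~\ref{ass:finite} and~\ref{ass:UI} hold, and $v$ is finite on $(0,\infty)$.
\end{corollary}

The corollary covers logarithmic, power and exponential utility. In view of (I) and Remark~\ref{rem:compare}, we recover Theorems~3.4 and~3.5 and Corollaries~3.6 and~3.7 of \cite{BKN} as they are stated there.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The first lemma finds a good claim for one pair of measures. The second combines such claims into one that is good for all pairs.

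\begin{lemma}\label{le:pair}
Let $\P,\Q\in\fP(\Omega)$ and $y\geq0$. Every universally measurable $g\colon\Omega\to[0,\infty]$ with $\E_\Q[g]<\infty$ satisfies
\[
\E_\P[U(g)]-y\,\E_\Q[g]\leq J_y(\P,\Q),
\]
and the supremum of the left-hand side over $g\in\Cpp$ equals $J_y(\P,\Q)$.
\end{lemma}

\begin{proof}
Let $Z:=d\Q^a/d\P$. The inequality follows from $U(g)\leq V(yZ)+yZg$, where $0\cdot\infty=0$, and from $\E_\P[Zg]\leq\E_\Q[g]$.

Let $p,q\colon\Omega\to[0,1]$ be Borel densities of $\P,\Q$ with respect to $\mu:=\P+\Q$, and enumerate the positive rationals as $r_1,r_2,\dots$. Let $f_n(\omega)$ be the smallest maximiser of $p(\omega)U(r)-yq(\omega)r$ over $r\in\{r_1,\dots,r_n\}$. The maxima are bounded Borel functions. They increase to $pV(yq/p)$ on $\{p>0\}$ and to $0$ on $\{p=0\}$. As $Z=q/p$ $\P$-a.s., monotone convergence gives
\[
\E_\P[U(f_n)]-y\,\E_\Q[f_n]=\int\big(pU(f_n)-yqf_n\big)\,d\mu\ \uparrow\ J_y(\P,\Q).
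\]
Since $C_b$ is dense in $L^1(\mu)$, each $f_n$ is a $\mu$-a.e.\ limit of continuous functions. After truncation these take values in $[\min_{i\leq n}r_i,\max_{i\leq n}r_i]$, so they belong to $\Cpp$, and bounded convergence finishes the proof.
\end{proof}

\begin{lemma}\label{le:all}
Let $G$ be a convex set, $K$ a nonempty compact convex set, and $a\in\R$. Let $L\colon G\times K\to\R$ be concave in the first variable, and affine and continuous in the second. If for every $k\in K$ some $g\in G$ satisfies $L(g,k)>a$, then some $g\in G$ satisfies $L(g,k)\geq a$ for all $k\in K$.
\end{lemma}

\begin{proof}
Finitely many open sets $\{L(g_i,\cdot)>a\}$, $i\leq n$, cover $K$. Hence the convex set $A:=\{(L(g_i,k)-a)_{i\leq n}\colon k\in K\}$ does not meet $(-\infty,0)^n$. Choose $w\in\R^n\setminus\{0\}$ with $w^\top z\geq w^\top z'$ for all $z\in A$ and $z'\in(-\infty,0)^n$. Then $w$ has nonnegative entries and $w^\top z\geq0$ on $A$. Normalise so that $\sum_iw_i=1$, and take $g:=\sum_iw_ig_i$.
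\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: inequality \eqref{eq:key}.}
Let $y\geq0$ and $a<v(y)$. By Lemma~\ref{le:pair}, we may apply Lemma~\ref{le:all} to the Lagrangian \eqref{eq:L}, with $G=\Cpp$ and $K=\cP\times\cD$. We obtain $g\in\Cpp$ with
\[
\inf_{\P\in\cP}\E_\P[U(g)]-xy\geq a,\qquad\text{where }x:=\sup_{\Q\in\cD}\E_\Q[g]\in(0,\infty).
\]
Assumption~\ref{ass:bipolar} gives $g\in\cC(x)$. Thus $u_c(x)-xy\geq a$, which proves \eqref{eq:key}.

By \eqref{eq:polar} and Assumption~\ref{ass:bipolar}, the set $\cC\cap\Cpp$ is convex and contains $1$. From here on, that assumption is used only through this fact and \eqref{eq:key}.

\medskip\noindent
\emph{Step 2: Items (i)--(v).}
By the fact just noted, $u_c$ is concave, nondecreasing and at least $U$. Being finite at $x_0$, it is finite on $(0,\infty)$. Fix $x>0$, and let $\widehat y\geq0$ be the slope of a supporting line of $u_c$ at $x$. For $y=\widehat y$ the supremum in \eqref{eq:key} is attained at $x$, so that
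\begin{equation}\label{eq:chain}
v(\widehat y)+x\widehat y\leq u_c(x)\leq u(x)\leq\inf_{y\geq0}\big[v(y)+xy\big].
\end{equation}
The last inequality comes from Lemma~\ref{le:pair} and \eqref{eq:polar}. Hence equality holds throughout. This proves (i), (iv) and the first formula in (iii). The second formula follows from the first and \eqref{eq:key}. It implies (ii), because $v(\widehat y)$ is finite.

Under Assumption~\ref{ass:medial}, for $(g_n)\subseteq\cC(x)$ and $\Q\in\cD$ we have
\[
\E_\Q\big[\limmed_ng_n\big]=\sup_k\limmed_n\E_\Q[g_n\wedge k]\leq x.
\]
By Lemma~\ref{le:pair}, $\ov u(x)$ therefore lies between the last two terms of \eqref{eq:chain}. This proves (v).

\medskip\noindent
\emph{Step 3: Item (vi).}
By (iv), there are $g_n\in\cC(x)\cap\Cpp$ with $\inf_{\P\in\cP}\E_\P[U(g_n)]\to u(x)$. Put $h_k:=\limmed_n(g_n\wedge k)$ and $\widehat g:=\sup_kh_k\in\ov\cC(x)$. Fix $\P\in\cP$. Then
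\[
\delta_k:=\sup_n\E_\P\big[(U(g_n)-U(k))^+\big]\to0\qquad\text{as }k\to\infty.
\]
This is clear if $U(\infty)<\infty$, and follows from Assumption~\ref{ass:UI} otherwise. For $\varepsilon>0$, a supporting line of $U$ at $h_k(\omega)+\varepsilon$ shows that $U(h_k+\varepsilon)\geq\limmed_nU((g_n\wedge k)+\varepsilon)$. The sequence on the right is uniformly bounded, and so
\[
\E_\P[U(h_k+\varepsilon)]\geq\liminf_n\E_\P[U(g_n\wedge k)]\geq u(x)-\delta_k.
\]
Since $h_k\leq k$, monotone convergence applies as $\varepsilon\downarrow0$. It yields $\E_\P[U(\widehat g)]\geq\E_\P[U(h_k)]\geq u(x)-\delta_k$. Now let $k\to\infty$ and use (v).
\end{proof}

\section{Proof of Theorem~\ref{thm:app} and Corollary~\ref{co:app}}\label{sec:proof-app}

Besides standard stochastic calculus, we use one known fact: if $\Theta$ is convex and compact, then so is
\[
\cP_0:=\{\P\in\cP\colon S_0=0\ \ \P\text{-a.s.}\};
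\]
see \cite[Theorem~2.10]{CN}, and \cite[Theorem~2.5]{LN} for the compactness. The set $\cP$ itself is not compact, since $S_0$ is unrestricted. However, under every $\P\in\cP$ the law of $S-S_0$ lies in $\cP_0$. Indeed, the differential characteristics of $S-S_0$ in its own filtration are the predictable projections of $(b,c)$, and these stay in the closed convex set $\Theta$.

For $\P\in\cP$ as in \eqref{eq:S}, the process $c^{-1}b$ is bounded. By Girsanov's theorem, the stochastic exponential
\begin{equation}\label{eq:Z}
Z^\P:=\mathcal E\big(-(c^{-1}b)\cdot M\big)_T
\end{equation}
is the density of a measure $\Q\approx\P$ under which $S-S_0$ is a martingale. Every $H\cdot S$ with $H\in\cH$ is then a $\Q$-supermartingale, so $\Q\in\cD$.

\begin{proof}[Proof of Theorem~\ref{thm:app}]
We claim that, for all $y\geq0$,
\begin{equation}\label{eq:claim}
v^*(y)\leq\sup_{x>0}\big[u_c(x)-xy\big]\leq v(y)\leq v^{ac}(y)\leq v^*(y).
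\end{equation}
This gives (I) and \eqref{eq:key}. As $\cC\cap\Cpp$ is convex and contains $1$, Steps~2 and~3 of the preceding proof then give (II).

The second inequality in \eqref{eq:claim} follows from Lemma~\ref{le:pair}, and the third is trivial. For the fourth, take the law $\P\in\cP_0$ whose characteristics are constant and attain $\lambda$. Then $Z^\P$ is distributed as $e^{-\lambda N-\lambda^2T/2}$. To prove the first inequality, fix $y\geq0$ and $a<v^*(y)$. We must find $x>0$ with $u_c(x)\geq a+xy$.

\medskip\noindent
\emph{Step 1: a monotone payoff.}
The law of $N$ has density $z(w):=e^{-\lambda w+\lambda^2T/2}$ with respect to the law of $N+\lambda T$. As in Lemma~\ref{le:pair}, let $f_n(w)$ be the smallest maximiser of $U(r)-yz(w)r$ over $r\in\{r_1,\dots,r_n\}$. Then
\[
\E[U(f_n(N+\lambda T))]-y\,\E[f_n(N)]\ \uparrow\ \E\big[V(yz(N+\lambda T))\big]=v^*(y).
\]
Each $f_n$ is nondecreasing, because $z$ is nonincreasing. Mollifying $f_n$ for large $n$, we obtain a smooth nondecreasing function $f\colon\R\to[\alpha,\beta]\subset(0,\infty)$, with bounded derivatives, such that
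\begin{equation}\label{eq:f}
\E[U(f(N+\lambda T))]>a+xy,\qquad\text{where }x:=\E[f(N)].
\end{equation}
If $\lambda=0$, then $f$ is the constant $x$, and $u_c(x)\geq U(x)>a+xy$. So assume $\lambda>0$.

\medskip\noindent
\emph{Step 2: replication under one prior.}
Fix $\P\in\cP_0$. With $(b,c)$ and $M$ as in \eqref{eq:S}, put $\theta:=\sqrt{b^\top c^{-1}b}\geq\lambda$ and $\xi:=c^{-1}b/\theta$. Then $\xi$ is bounded, $\xi^\top c\,\xi=1$ and $\xi^\top b=\theta$. By L\'evy's theorem $B:=\xi\cdot M$ is a Brownian motion, and $W:=\xi\cdot S$ satisfies $W_T\geq B_T+\lambda T$. Since $U\circ f$ is nondecreasing, \eqref{eq:f} gives
\begin{equation}\label{eq:fW}
\E_\P[U(f(W_T))]>a+xy.
\end{equation}
The function $F(t,w):=\E_\P[f(w+B_{T-t})]$ solves $\partial_tF+\frac12\partial_w^2F=0$, and $\langle W\rangle_t=t$. By It\^o's formula,
\[
X_t:=F(t,W_t)=x+(H\cdot S)_t,\qquad H_t:=\partial_wF(t,W_t)\,\xi_t.
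\]
Here $H$ is bounded, $X$ takes values in $[\alpha,\beta]$, and $X_T=f(W_T)$.

\medskip\noindent
\emph{Step 3: a continuous claim for this prior.}
Let $G$ be the convex set of claims in $\cC(x)\cap\Cpp$ that are functions of $S-S_0$. Approximate $H$ in $L^2(\P\otimes dt)$ by finite sums $H^n=\sum_jh_j\mathbf 1_{(t_j,t_{j+1}]}$, where the $t_j$ are deterministic and $h_j$ is a bounded continuous function of $(S_s-S_0)_{s\leq t_j}$. The process $X^n:=x+H^n\cdot S$ is defined for every path and depends continuously on it. Since $b$ and $c$ are bounded, $\sup_t|X^n_t-X_t|\to0$ in $\P$-probability.

Take a continuous $\chi\colon\R\to[0,1]$ that vanishes on $(-\infty,\alpha/2]$ and equals $1$ on $[\alpha,\infty)$. Set
\[
g_n:=\tfrac\alpha2+\chi\big(\min_{t\leq T}X^n_t\big)\big((X^n_T\wedge\beta)-\tfrac\alpha2\big),
\qquad
\tau_n:=\inf\{t\colon X^n_t\leq\tfrac\alpha2\}\wedge T.
\]
The function $g_n$ is continuous with values in $[\alpha/2,\beta]$. On \emph{every} path, $g_n\leq X^n_{\tau_n}$ and $X^n\geq\alpha/2$ on $[0,\tau_n]$. Hence $H^n\mathbf 1_{[0,\tau_n]}\in\cH$ and $g_n\in G$. Moreover, $g_n\to f(W_T)$ in $\P$-probability. By \eqref{eq:fW} and bounded convergence, $\E_\P[U(g_n)]>a+xy$ for large $n$.

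\medskip\noindent
\emph{Step 4: one claim for all priors.}
Apply Lemma~\ref{le:all} to $L(g,\P):=\E_\P[U(g)]-xy$ on $G\times\cP_0$. It yields $g\in G$ with $\E_\P[U(g)]\geq a+xy$ for all $\P\in\cP_0$. As $g$ is a function of $S-S_0$, the same holds for all $\P\in\cP$. Thus $u_c(x)\geq a+xy$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:app}]
The bound on $U$ gives $V(y)\leq C+C'y^{-p/(1-p)}$ for a constant $C'$. So $v=v^*$ is finite on $(0,\infty)$, and Lemma~\ref{le:pair} gives $u(x)\leq v(1)+x<\infty$. Next, fix $\P\in\cP$ and $r\in(p,1)$. The integrand in \eqref{eq:Z} and $c$ are bounded, so $1/Z^\P$ has moments of all orders. Every $g\in\cC(x)$ satisfies $\E_\P[Z^\P g]\leq x$, and H\"older's inequality yields
\[
\E_\P[g^r]\leq x^r\,\E_\P\big[(Z^\P)^{-r/(1-r)}\big]^{1-r}.
\]
Hence $\{U(g)^+\colon g\in\cC(x)\}$ is bounded in $L^{r/p}(\P)$, and therefore uniformly integrable.
\end{proof}

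\appendix
\section{Appendix: Pricing measures with a singular part}

The proof of \cite[Theorem~2.10]{BKN} evaluates the supremum of \eqref{eq:L} over $g$ only when $\Q\ll\P$. By Lemma~\ref{le:pair}, the other pairs contribute $J_y(\P,\Q)$ rather than $+\infty$. They can lower the infimum.

\begin{example}\label{ex:counter}
Let $\Omega=\{1,2,3\}$, let $\cP$ consist of $\P=(\frac12,\frac12,0)$, and let
\[
\cC:=\{g\geq0\colon g(1)\leq1,\ g(2)+g(3)\leq2\}.
\]
For $\Q=(q_1,q_2,q_3)$ we have $\sup_{g\in\cC}\E_\Q[g]=q_1+2\max\{q_2,q_3\}$. The polar of $\cC$ in $\fP(\Omega)$ is therefore
\[
\cD=\{(1-2t,t,t)\colon0\leq t\leq\tfrac12\}.
\]
Its two endpoints show that the polar of $\cD$ is $\cC$ again, and exactly one of its elements, $(1,0,0)$, is absolutely continuous with respect to $\P$. Thus all hypotheses of \cite[Theorem~2.10]{BKN} hold for $U(x)=-e^{-x}$. Given a medial limit, those of \cite[Theorem~2.16]{BKN} hold for $U(x)=-1/x$. The finiteness and integrability conditions are automatic, since $U\leq0$.

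In both cases $u(x)=\frac12U(x)+\frac12U(2x)$, which is also $\ov u(x)$, and $V(0)=0$. For every $y\geq0$, however,
\[
v^{ac}(y)+xy=\tfrac12\big[V(2y)+2xy\big]+\tfrac12V(0)\geq\tfrac12U(x).
\]
As $U(2x)<0$, it follows that $\inf_{y\geq0}[v^{ac}(y)+xy]>u(x)$ for all $x>0$.
\end{example}

\begin{proposition}\label{prop:equal}
Let $\cP$ be convex and $y\geq0$. Suppose that for every $\Q\in\cD$ there is $\P'\in\cP$ with $\Q\ll\P'$ and $J_y(\P',\Q)<\infty$; the finiteness is automatic if $U$ is bounded from above. Then $v^{ac}(y)=v(y)$.
\end{proposition}

\begin{proof}
Let $\P\in\cP$, $\Q\in\cD$ and $\varepsilon\in(0,1)$. Then $\Q\ll(1-\varepsilon)\P+\varepsilon\P'\in\cP$. By Lemma~\ref{le:pair}, $J_y(\cdot,\Q)$ is a supremum of affine functions, hence convex. So $v^{ac}(y)\leq(1-\varepsilon)J_y(\P,\Q)+\varepsilon J_y(\P',\Q)$. Letting $\varepsilon\downarrow0$ gives $v^{ac}(y)\leq v(y)$, and the reverse inequality is trivial.
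\end{proof}

\end{document}
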